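\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ps}{\operatorname{ps}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}

\begin{document}
\begin{frontmatter}

\title{At low mutation rates, concatenation can return any arrangement of the clades in a rapid radiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Roch and Steel proved that maximum likelihood on concatenated genes can be positively misleading under the multispecies coalescent. We ask how wrong the returned tree can be. We work in their model, with a molecular clock, symmetric substitutions and a sufficiently low mutation rate, and consider clades joined by a backbone of sufficiently short edges. For every rooted binary tree $U$ on $k$ tips we construct $k$ clades of polynomial size, with unequal population sizes and an outgroup, which concatenation arranges according to $U$ whatever their true arrangement. The loss of the true arrangement is generic. For any four or more clades of at least two taxa each, and almost all sufficiently long stem lengths, the inferred backbone converges to a tree that does not depend on the true backbone. Consequently, even with equal population sizes, the limiting tree on $2k$ taxa can get a fraction $2/3-O(1/k)$ of the quartets wrong, and share no nontrivial split with the species tree except its cherries. The constant $2/3$ is best possible, and a unique limiting tree must contain the cherries. The results also hold for parsimony, and for fully partitioned likelihood once the loci exceed a fixed length.
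\end{abstract}

\begin{keyword}
Phylogenetic reconstruction, incomplete lineage sorting, concatenation, maximum likelihood, quartet distance
\end{keyword}

\end{frontmatter}

\section{Introduction}

When species separate in quick succession, gene lineages often fail to coalesce between one speciation and the next, and different genes then have different trees. This is incomplete lineage sorting, and its standard model is the \emph{multispecies coalescent}. A concatenated analysis ignores it. The gene alignments are joined end to end and one tree is fitted to the result.

Simulations by Kubatko and Degnan \cite{KD} indicated that maximum likelihood (ML), used in this way, can settle on a wrong tree. Roch and Steel \cite{RS} proved that it can. They took six taxa and very short interior edges, and observed that at low mutation rates likelihood ranks trees by their expected parsimony scores. Ewens' sampling formula then shows that the tree with three cherries scores better than the caterpillar.

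Later work has widened the range of known failures. Following a four-taxon analysis by Mendes and Hahn \cite{MH}, Rickert, Fan and Hahn \cite{RFH} studied concatenated parsimony under infinite-sites mutation. They showed that it is consistent for five unrooted taxa, and can be inconsistent for five or more rooted taxa and for six or more unrooted taxa. Roch, Nute and Warnow \cite{RNW} treated fully partitioned ML, in which each gene has its own branch lengths. For each fixed locus length they found a four-taxon tree, without a clock, on which it is positively misleading. Simulations reviewed in \cite{Liu} suggest that the shape of the species tree and its long branches influence the errors of concatenation.

These results say when the limiting tree is wrong, but little about how wrong it is. The bias found by Roch and Steel concerns the \emph{shape} of the tree. In the limiting case behind their example the taxa are exchangeable, so all labellings of the favoured shape are tied, and it is left to the short edges of the species tree to choose among them. One might therefore hope that concatenation returns a rebalanced version of the species tree, in which much of the true history survives.

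We show that none of the history of a rapid radiation need survive. The examples replace single taxa by clades, and we keep the assumptions of a low mutation rate and very short edges within the radiation. Theorem~\ref{thm:any} says that, when population sizes may differ between edges, the clades can be designed so that concatenation puts them in any prescribed arrangement, whatever the true one. Theorem~\ref{thm:generic} says that no design is needed to make the output independent of the true arrangement: any clades with two or more taxa will do, provided that their stems are long enough and of generic lengths. It follows (Corollary~\ref{cor:far}) that, with equal population sizes, the limiting tree can be asymptotically as far from the species tree in quartet distance as a random tree. By Pachter's recent proof \cite{Pa} of a conjecture of Bandelt and Dress \cite{BD}, no tree is asymptotically farther.

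The passage from likelihood to parsimony is that of \cite{RS}, and rests on bounds of Tuffley and Steel \cite{TS}. We prove the version we need, which also covers partitioned ML with loci of unbounded length. As in \cite{MH,RFH}, we express expected parsimony scores through expected gene tree branch lengths. There are two new steps. One is a construction under which parsimony imitates Huffman's algorithm \cite{Hu}. The other is an identity which recovers a labelled tree from its expected score, viewed as a function of the stem lengths.

\section{Definitions and main results}

Fix a number of states $r\ge2$. The model has the following parts.

\begin{itemize}
\item A \emph{species tree} is a rooted binary tree on a set $X$ of $n$ taxa. Each edge $e$ has a population size $N_e>0$ and a \emph{length} $x_e>0$ in coalescent units, and lasts for time $N_ex_e$. Above the root is a population $\rho$ of size $N_\rho$ and infinite length. The time from the root to a leaf is the same for all leaves.

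\item There are $g$ independent gene trees. Each starts with one lineage per taxon, and, going back in time, each pair of lineages in population $e$ merges at rate $1/N_e$.

\item On each gene tree, $\ell$ sites evolve independently under the symmetric $r$-state model. The root state is uniform, substitutions occur at rate $\theta$ per unit time, and each leads to a uniformly chosen different state.
\end{itemize}

We consider three estimators of the unrooted binary topology. \emph{Parsimony} minimizes the total parsimony score of the $g\ell$ sites. \emph{ML} treats all sites as i.i.d.\ under the symmetric model on one tree, with branch lengths optimized in $[0,\infty]$. \emph{Partitioned ML} does the same, but optimizes separate branch lengths for each gene.

Let $\MM$ be a set of unrooted binary trees on $X$. We say that \emph{concatenation converges to $\MM$ at low rates} if there are $\theta_0>0$ and $\ell_0$ with the following property. For every $\theta\in(0,\theta_0)$ and $\delta>0$ there is $g_0$ such that, for all $g\ge g_0$:
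\begin{itemize}
\item for every $\ell\ge1$, with probability at least $1-\delta$, all ML trees and all most parsimonious trees lie in $\MM$;
\item for every $\ell\ge\ell_0$, with probability at least $1-\delta$, all partitioned ML trees lie in $\MM$.
\end{itemize}
In particular $\ell$ may depend on $g$.

A \emph{clade} is a rooted binary tree with at least two leaves, together with an edge above its root, called its \emph{stem}. It comes with lengths and population sizes for its interior edges, and a population size for the stem. Stem lengths are specified separately. A clade with two leaves is a \emph{cherry}.

Given clades $C=(C_1,\dots,C_k)$ on disjoint sets of taxa and a binary tree $S$ on $[k]=\{1,\dots,k\}$, let $S[C]$ be obtained by identifying the pendant edge of $i$ in $S$ with the stem of $C_i$, for every $i$. When $S$ is rooted and $S[C]$ is used in a species tree, the interior edges of $S$ are called \emph{backbone edges} and have population size $1$. The edges leading to individual taxa may be chosen in any way that respects the clock.

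For a rooted tree $R$, write $(R,o)$ for the tree obtained by adding an outgroup taxon $o$. The edge above $R$ is its \emph{trunk}.

\begin{theorem}\label{thm:any}
Let $k\ge3$ and let $U$ be any rooted binary tree on $[k]$. There are clades $C_1,\dots,C_k$ with $O(k^3)$ taxa each (and unequal population sizes), together with stem lengths, a trunk length and population size, a root population size and a number $\beta>0$, such that the following holds. For every rooted binary tree $S$ on $[k]$, and all backbone edge lengths in $(0,\beta]$, concatenation on the species tree $(S[C],o)$ converges at low rates to the single unrooted tree $(U[C],o)$.
\end{theorem}

Thus every clade is recovered with its correct internal topology, while the relationships between clades are dictated by $U$.

For the next result, let $U$ be an unrooted binary tree on $[k]$. Say that an unrooted binary tree \emph{has backbone $U$} if it equals $U[R_1,\dots,R_k]$, where each $R_i$ is some rooted binary tree on the taxa of $C_i$.

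\begin{theorem}\label{thm:generic}
Let $k\ge4$, let $C_1,\dots,C_k$ be any clades, and let $N_\rho=1$. There is $x_0$ such that, for Lebesgue-almost every vector of stem lengths in $[x_0,\infty)^k$, there are an unrooted binary tree $U$ on $[k]$ and $\beta>0$ with the following property. For every rooted binary tree $S$ on $[k]$, and all backbone edge lengths in $(0,\beta]$, concatenation on $S[C]$ converges at low rates to the set of trees with backbone $U$.

If all clades are cherries and all population sizes are $1$, one may take $x_0=4/3$.
\end{theorem}

\begin{corollary}\label{cor:far}
For every even $n\ge8$ there is a species tree on $n$ taxa, with all population sizes equal, on which concatenation converges at low rates to a single tree $W$ such that:
\begin{itemize}
\item[(a)] $W$ and the species tree disagree on at least $\left(\frac23-\frac{13}{n}\right)\binom n4$ quartets;
\item[(b)] the only nontrivial splits that they share are the $n/2$ cherries of the species tree.
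\end{itemize}
\end{corollary}

The constant in (a) cannot be increased, since any two binary trees on $n$ leaves disagree on at most $(2/3+o(1))\binom n4$ quartets \cite[Theorem 1]{Pa}. Nor can the cherries be removed from (b). Exchanging the two taxa of a cherry of the rooted species tree preserves the law of the data, so it must fix a unique limit $W$. An unrooted binary tree is fixed by the exchange of two leaves only if they form a cherry.

\section{Heuristic argument and a key preliminary result}\label{sec:prelim}

We first introduce the score that governs all three estimators, and compute it in the smallest case. This will explain the two constructions.

\paragraph{Fitch states}
For $A\subseteq X$, let $\ps_W(A)$ be the parsimony score on $W$ of the character that is $+1$ on $A$ and $-1$ elsewhere. We use Fitch's algorithm \cite{Fi,SS} in the following form. Root the tree on any edge. Give each interior vertex the state
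\[
s*t=\sgn(s+t)\in\{-1,0,1\},
\]
where $s$ and $t$ are the states of its children. The score is the number of vertices at which $st=-1$. Leaves may also be given state $0$, which means that they are free to take either sign. The same count then gives the minimum number of changes, and so does not depend on the root. In particular, if $W=U[R_1,\dots,R_k]$ and $s_i$ is the state at the root of $R_i$, then
\begin{equation}\label{eq:decomp}
\ps_W(A)=\sum_{i=1}^k\ps_{R_i}(A)+\ps_U(s_1,\dots,s_k).
\end{equation}

\paragraph{The expected score}
For a nonempty proper subset $A$ of $X$, let $w_e(A)$ be the expected time, in coalescent units, for which population $e$ contains a lineage ancestral to exactly $A$. Put
\begin{equation}\label{eq:F}
F_e(W)=\sum_A w_e(A)\ps_W(A),\qquad F(W)=\sum_eN_eF_e(W).
\end{equation}
The last sum is over $\rho$ and the non-pendant edges of the species tree. Pendant edges are omitted because they carry only singletons, which have score $1$ on every tree.

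Each $F_e$ depends on the lengths, but not on the population sizes. It remains defined when some lengths are zero, and it is continuous in the lengths, because lineages evolve by a finite Markov chain in each population. When all backbone lengths are zero we speak of the \emph{star limit}. There $F$ does not depend on $S$.

If $m$ lineages enter $\rho$, the expected length of the branch ancestral to a specified $j$ of them, $1\le j<m$, is
\[
\frac2j\binom mj^{-1}=\int_0^1p^j(1-p)^{m-j}\,\frac{2\,dp}{p},
\]
by Fu's formula \cite{Fu} and exchangeability. Under $\P_p$, mark each lineage entering $\rho$ independently with probability $p$, and let $A$ consist of the taxa descended from marked lineages. Then
\begin{equation}\label{eq:root}
F_\rho(W)=\int_0^1\E_p[\ps_W(A)]\,\frac{2\,dp}{p}.
\end{equation}
Throughout, $q=1-p$. We write $x_i$ for the stem length of $C_i$, and $h_i=e^{-x_i}$.

\begin{proposition}\label{prop:four}
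Consider four cherries in the star limit, with $N_\rho=1$. Let $W_{12|34}$ and $W_{13|24}$ be the trees with the indicated backbones. Then
\[
F(W_{13|24})-F(W_{12|34})=\frac{(h_1-h_4)(h_2-h_3)}{30}.
\]
\end{proposition}

\begin{proof}
Subsets of a single cherry have the same score on both trees, so only $\rho$ contributes. Cherry $i$ sends two lineages into $\rho$ with probability $h_i$, and one otherwise. Under $\P_p$ the states $s_i$ are therefore independent, and equal $+1$ and $-1$ with probabilities
\[
\alpha_i^+=p(1-h_iq),\qquad \alpha_i^-=q(1-h_ip).
\]
The difference $\ps_{13|24}(s)-\ps_{12|34}(s)$ is $1$ at $s=\pm(1,1,-1,-1)$, is $-1$ at $s=\pm(1,-1,1,-1)$, and is $0$ elsewhere. Its expectation is
\[
(\alpha_1^+\alpha_4^--\alpha_1^-\alpha_4^+)(\alpha_2^+\alpha_3^--\alpha_2^-\alpha_3^+)
=p^2q^2(p-q)^2(h_1-h_4)(h_2-h_3).
\]
Now use \eqref{eq:decomp}, \eqref{eq:root} and $\int_0^12pq^2(p-q)^2\,dp=1/30$.
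\end{proof}

So if two cherries have shorter stems than the other two, the score favours the backbone that groups them together. The calculation of Roch and Steel is a limiting case. When $h_1=h_2=1$ and $h_3=h_4=0$, six lineages enter $\rho$, and on these lineages the two trees become the caterpillar and the tree with three cherries. At mutation rate $\epsilon/2$ per coalescent unit we recover the difference $\epsilon/60$ of \cite[Proposition 1]{RS}.

Proposition~\ref{prop:four} shows that a clade has a characteristic response to a polymorphism in its ancestral population, and that parsimony groups clades by their responses. Unlike a preference between shapes, this selects a \emph{labelled} tree, and leaves no tie for a short backbone to break. For Theorem~\ref{thm:generic} we show that ties between backbones are exceptional for any number of clades. For Theorem~\ref{thm:any} we make the relevant polymorphisms rare. The response of a clade is then measured by the least number of taxa that can force its state to be $+1$. Parsimony repeatedly joins the two subtrees for which this number is smallest, and the numbers can be chosen to produce any tree.

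\section{From the expected score to likelihood}

\begin{proposition}\label{prop:reduce}
On any species tree, concatenation converges at low rates to the set of minimizers of $F$.
\end{proposition}

For an alignment with $m$ sites, let $D$ be the number of non-constant sites and $P_W$ the total parsimony score on $W$, so that $P_W\le nD$. Let $\LL_W$ be the minimum over branch lengths of $-\sum\log(rp_\chi)$, where the sum is over the sites and $p_\chi$ is the probability of the site pattern $\chi$ on $W$. The ML trees are the minimizers of $\LL_W$. We have
\begin{equation}\label{eq:bounded}
0\le \LL_W\le mn\log r,
\end{equation}
since $rp_\chi\le1$ always, and infinite branch lengths give $p_\chi=r^{-n}$. If $D=0$ then $\LL_W=0$. The first claim is a form of \cite[Claim 1]{RS}.

\begin{claim}[Likelihood and parsimony]\label{cl:lp}
There is $K=K(n,r)$ such that $|\LL_W-P_W\log(m/D)|\le KD$ whenever $D\ge1$.
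\end{claim}

\begin{proof}
Parametrize each edge by the probability, in $[0,1-1/r]$, that its ends have different states.

For the upper bound, give every edge the probability $u=D/(2m)\le1/2$. One most parsimonious extension of $\chi$ gives
$rp_\chi\ge(u/(r-1))^{\ps_W(\chi)}(1-u)^{2n}$. Since $-\log(1-u)\le2u$,
\[
\LL_W\le P_W\log(m/D)+nD\log(2r)+2nD.
\]

For the lower bound, take any edge probabilities and let $u$ be the largest. We may assume $u>0$. Summing over all extensions gives $rp_\chi\le r^nu^{\ps_W(\chi)}$. Two leaves on opposite sides of an edge with probability $u$ differ with probability at least $u$, so $rp_\chi\le1-u\le e^{-u}$ for constant $\chi$. Writing $u=tD/m$, we get
\begin{align*}
-\sum\log(rp_\chi)&\ge P_W\log(1/u)+(m-D)u-nD\log r\\
&\ge P_W\log(m/D)+(Dt-P_W\log t)-D-nD\log r.
\end{align*}
The bracket is nonnegative for $t\le1$. For $t>1$ it is at least $D(t-n\log t)\ge-Dn\log n$.
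\end{proof}

Fix a minimizer $W^*$ of $F$ and a tree $W$ with $\Delta=F(W)-F(W^*)>0$. As there are finitely many trees, it suffices to show that each estimator strictly prefers $W^*$ to $W$ with probability tending to $1$, uniformly in the permitted values of $\ell$.

Let $H$ be the total duration of the branches of a gene tree, and note that $\E H^2<\infty$. A site has two or more substitutions with probability $O(\theta^2)$. If $H_A$ is the duration of the branch ancestral to exactly $A$ (zero if there is none), a site has exactly one substitution, lying on that branch, with probability $\E[\theta H_Ae^{-\theta H}]=\theta\E H_A+O(\theta^2)$. Hence, for small $\theta$,
\begin{equation}\label{eq:gap}
\E[\ps_W(\chi)-\ps_{W^*}(\chi)]=\theta\Delta+O(\theta^2)\ge\theta\Delta/2.
\end{equation}

\begin{claim}[Parsimony and ML]\label{cl:ml}
For each sufficiently small $\theta$, the concatenated alignment satisfies $P_W>P_{W^*}$ and $\LL_W>\LL_{W^*}$ with probability tending to $1$ as $g\to\infty$, uniformly in $\ell\ge1$.
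\end{claim}

\begin{proof}
Here $m=g\ell$. Each of $D/m$ and $(P_W-P_{W^*})/m$ is an average of $g$ independent variables in $[-n,n]$, whose means do not depend on $\ell$. The mean of $D/m$ lies in $(0,\theta\E H]$. By Hoeffding's inequality and \eqref{eq:gap}, with probability tending to $1$ uniformly in $\ell$,
\[
0<D/m\le2\theta\E H,\qquad (P_W-P_{W^*})/m\ge\theta\Delta/4.
\]
On this event Claim~\ref{cl:lp} gives
\[
\frac{\LL_W-\LL_{W^*}}{m}\ge\theta\left(\frac\Delta4\log\frac1{2\theta\E H}-4K\E H\right),
\]
which is positive for small $\theta$.
\end{proof}

\begin{claim}[Partitioned ML]\label{cl:part}
There are $\theta_0>0$ and $\ell_0$ such that, for each $\theta\in(0,\theta_0)$, partitioned ML strictly prefers $W^*$ to $W$ with probability tending to $1$ as $g\to\infty$, uniformly in $\ell\ge\ell_0$.
\end{claim}

\begin{proof}
Let $D$, $P_W$ and $\LL_W$ now refer to a single gene, and put $M=1+\ell\theta$. For $D\ge1$ we have $D|\log(M/D)|\le D^2/M+M$. So Claim~\ref{cl:lp} gives
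\[
\LL_W-\LL_{W^*}\ge(P_W-P_{W^*})\log\frac\ell M-n\left(\frac{D^2}{M}+M\ind_{\{D\ge1\}}\right)-2KD,
\]
and this also holds when $D=0$. Given the gene tree, $D$ is binomial with $\ell$ trials and success probability at most $\theta H$. Therefore
\[
\E D\le\ell\theta\E H,\qquad \E D^2\le\ell\theta\E H+\ell^2\theta^2\E H^2,\qquad M\,\P(D\ge1)\le\E D+\ell\theta.
\]
Also $\ell/M=1/(\theta+1/\ell)$. When $\theta+1/\ell<1$ and \eqref{eq:gap} holds, it follows that
\[
\frac{\E[\LL_W-\LL_{W^*}]}{\ell}\ge\theta\left(\frac\Delta2\log\frac1{\theta+1/\ell}-K'\right),
\]
where $K'$ depends on neither $\theta$ nor $\ell$. The right side is at least $\theta$ once $\theta$ and $1/\ell$ are small enough. The partitioned criterion is the sum of $\LL_W$ over the genes, and $|\LL_W-\LL_{W^*}|/\ell\le n\log r$ by \eqref{eq:bounded}. Hoeffding's inequality completes the proof.
\end{proof}

Proposition~\ref{prop:reduce} follows from Claims~\ref{cl:ml} and~\ref{cl:part}. We shall use it in the following way.

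\begin{claim}[Reduction to the star limit]\label{cl:star}
In the setting of either theorem, fix the clades, the stem lengths, $N_\rho$, and the trunk if there is one. Let $\MM$ be the set of minimizers of $F$ in the star limit. There is $\beta>0$ such that, for every $S$ and all backbone lengths in $(0,\beta]$, concatenation converges to $\MM$ at low rates.
\end{claim}

\begin{proof}
There are finitely many trees $S$ and $W$, and $F(W)$ is continuous in the backbone lengths. So for small $\beta$ every minimizer of $F$ lies in $\MM$. Apply Proposition~\ref{prop:reduce}.
\end{proof}

\section{Proof of Theorem~\ref{thm:any}}

We first choose the shapes of the clades, so that mutations on a short trunk favour the arrangement $U$. We then choose population sizes which hold the clades together.

\begin{claim}[Counting savings]\label{cl:save}
Let $R$ be a rooted binary tree on $X\setminus\{o\}$, and let $A\subseteq X\setminus\{o\}$. Then $\ps_{(R,o)}(A)$ equals $|A|$ minus the number of vertices of $R$ whose two children both have state $+1$.
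\end{claim}

\begin{proof}
Let $\kappa(v)$ be the score of the subtree below $v$, increased by $1$ if $v$ has state $+1$. At a leaf, $\kappa$ is the indicator of $A$. At the root of $R$ it is $\ps_{(R,o)}(A)$, since $o$ has state $-1$. Suppose $v$ has children $y,z$. If both have state $+1$, then $\kappa(v)=\kappa(y)+\kappa(z)-1$. For each of the other five unordered pairs of states, Fitch's rule gives $\kappa(v)=\kappa(y)+\kappa(z)$.
\end{proof}

For a rooted binary tree $R$, let $a(R)$ be the least size of a set $A$ that gives the root state $+1$. Let $b(R)$ be the least size of a set that gives it state $0$ or $+1$. Thus $1\le b\le a$, and $a=b=1$ for a leaf. For a vertex $v$, write $a(v)$ and $b(v)$ for the values on the subtree below $v$. If $v$ has children $y,z$, Fitch's rule gives
\begin{equation}\label{eq:ab}
\begin{aligned}
a(v)&=\min\{a(y)+b(z),\ b(y)+a(z)\},\\
b(v)&=\min\{a(y),\ a(z),\ b(y)+b(z)\}.
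\end{aligned}
\end{equation}

\begin{claim}[Prescribing the thresholds]\label{cl:thresh}
For integers $b^*\ge1$ and $a^*\ge2b^*$, there is a rooted binary tree with $a=a^*$ and $b=b^*$, having at least two and at most $O((a^*)^{3/2})$ leaves.
\end{claim}

\begin{proof}
On the complete binary tree of height $j$, equation \eqref{eq:ab} gives by induction $a_j\le2b_j$, $a_{j+1}=a_j+b_j$ and $b_{j+1}=a_j$. These are Fibonacci numbers, as Steel and Charleston \cite{SC} observed. The golden ratio exceeds $2^{2/3}$, so some complete tree $B$ with $O((a^*)^{3/2})$ leaves has $a(B)\ge b(B)\ge a^*$.

In any tree, replacing a leaf by a cherry increases $a$ by at most $1$. Indeed, we may add the new leaf to an optimal set $A$, since $s*1\ge s$ and $*$ is monotone in both arguments. Grow $B$ from one leaf by such replacements. At some stage we obtain a tree $R_1$ with $a(R_1)=b^*$.

Now join $R_1$ and a tree $R_2$ under a new root, and let $R_2$ grow from one leaf to $B$. The value of $a$ at the new root starts at no more than $b^*+1\le a^*$, and ends at no less than $b(B)\ge a^*$. So at some stage it equals $a^*$. At that stage \eqref{eq:ab} gives $a^*\le b^*+b(R_2)$, whence $a(R_2)\ge b(R_2)\ge b^*$. By \eqref{eq:ab} again, the value of $b$ at the root is $a(R_1)=b^*$.
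\end{proof}

Draw $U$ in the plane and relabel its leaves $1,\dots,k$ from left to right. Let $|v|$ be the number of leaves of $U$ below a vertex $v$. Define \emph{levels} from the top down. The root has level $2k-1$, and the children $y,z$ of $v$ have level
\[
\lambda(y)=\lambda(z)=\lambda(v)-\min\{|y|,|z|\}.
\]
By induction, $\lambda(v)\ge k+|v|-1\ge k$ for every $v$. Using Claim~\ref{cl:thresh}, choose the shape of $C_i$ so that
\begin{equation}\label{eq:design}
a(C_i)=k\lambda(i)+i,\qquad b(C_i)=k.
\end{equation}
Since $2k\le k\lambda(i)+i\le2k^2$, this is possible with $O(k^3)$ taxa. For a vertex of a rooted tree $V$ on $[k]$, the values $a$ and $b$ will be those in $V[C]$.

The next property is the analogue of Gallager's sibling property of Huffman trees \cite{Ga}.

\begin{claim}[Siblings are consecutive]\label{cl:sib}
The non-root vertices of $U$ have distinct values of $a$. When they are listed in increasing order of $a$, children precede their parents and siblings are consecutive.
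\end{claim}

\begin{proof}
We show by induction from the leaves that
\[
b(v)=k|v|,\qquad a(v)=k\lambda(v)+\iota(v),
\]
where $\iota(v)\in[k]$ is some leaf of $U$ below $v$. For leaves this is \eqref{eq:design}. Let $v$ have children $y,z$. Both $a(y)$ and $a(z)$ exceed $k^2\ge k|v|$, so \eqref{eq:ab} gives $b(v)=k|v|$. It also gives
\[
a(v)=k\lambda(y)+\min\{k|z|+\iota(y),\ k|y|+\iota(z)\}.
\]
As $\iota(y),\iota(z)\in[k]$, the minimum equals $k\min\{|y|,|z|\}$ plus one of $\iota(y),\iota(z)$. This completes the induction.

Ordering by $a$ is therefore ordering by level, and then by $\iota$. Levels increase strictly towards the root, so children precede parents. For the same reason, the vertices on one level have disjoint intervals of leaves below them, and $\iota$ orders them from left to right. Two siblings lie on one level and their intervals are adjacent, so they are consecutive.
\end{proof}

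Give the trunk population size $1$ and length $\tau$, and write $F_{\rm tr}$ for its term in \eqref{eq:F}. Give all stems and all interior edges of the clades a common length $\xi$. For the rest of this section we work in the star limit.

\begin{claim}[The trunk selects $U$]\label{cl:trunk}
If $\xi=0$ and $\tau>0$ is small enough, then $F_{\rm tr}((V[C],o))>F_{\rm tr}((U[C],o))$ for every rooted binary tree $V\ne U$ on $[k]$.
\end{claim}

\begin{proof}
The lineages of $X\setminus\{o\}$ enter the trunk unmerged. A lineage ancestral to exactly $A$ can be formed by $|A|-1$ mergers and no fewer. It is therefore present at time $t$ with probability $\Theta(t^{|A|-1})$ as $t\to0$, and $w_{\rm tr}(A)=\Theta(\tau^{|A|})$ as $\tau\to0$.

For a vertex $v$ with children $y,z$, let its \emph{gain} be the sum of $w_{\rm tr}(A)$ over the sets $A$ that give both $y$ and $z$ state $+1$. The gain depends only on the subtree below $v$, and it is
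\begin{equation}\label{eq:gain}
\Theta\big(\tau^{a(y)+a(z)}\big).
\end{equation}
By Claim~\ref{cl:save}, we must show that $U[C]$ has a larger total gain than $V[C]$.

Write the list of Claim~\ref{cl:sib} as $y_1,z_1,\dots,y_{k-1},z_{k-1}$, and let $v_j$ be the parent of $y_j$ and $z_j$. Let $\FF_1$ be the set of leaves of $U$, and obtain $\FF_{j+1}$ from $\FF_j$ by replacing $y_j,z_j$ by $v_j$. Since children precede parents, $y_j$ and $z_j$ do belong to $\FF_j$. All other members of $\FF_j$ come later in the list, and so have larger values of $a$.

Say that $V$ \emph{contains} $\FF_j$ if, for each $v\in\FF_j$, the subtree of $U$ below $v$ is also the subtree below a vertex of $V$. Since $V\neq U$, it contains $\FF_1$ but not $\FF_k$. Choose $j$ such that $V$ contains $\FF_j$ but not $\FF_{j+1}$. The vertices at or below members of $\FF_j$ have the same gains in $U[C]$ and $V[C]$. Among the remaining vertices of $U$ is $v_j$, whose gain is $\Theta(\tau^{a(y_j)+a(z_j)})$.

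Consider any remaining vertex of $V$, with children $y,z$. Let $y'$ be the member of $\FF_j$ at or below $y$ with the smallest value of $a$, and define $z'$ likewise. By \eqref{eq:ab}, the value of $a$ at a parent strictly exceeds the smaller of its children's values. So $a(y)\ge a(y')$, with equality only if $y=y'$, and similarly for $z$. Hence
\[
a(y)+a(z)\ge a(y')+a(z')\ge a(y_j)+a(z_j).
\]
Equality throughout would force $\{y,z\}=\{y_j,z_j\}$, and then $V$ would contain $\FF_{j+1}$. By \eqref{eq:gain}, the remaining vertices of $V$ thus have total gain $O(\tau^{a(y_j)+a(z_j)+1})$. For small $\tau$ this is less than the gain of $v_j$. Since gains are nonnegative and there are finitely many $V$, the claim follows.
\end{proof}

\begin{claim}[Final argument]\label{cl:final1}
There are $\tau,\xi>0$ and population sizes for which $W^*=(U[C],o)$ is the unique minimizer of $F$ in the star limit.
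\end{claim}

\begin{proof}
List the stems and the interior edges of the clades as $e_1,\dots,e_m$, with each edge after all those below it. Let $B_j$ be the set of taxa below $e_j$. Let $\WW_j$ be the set of unrooted binary trees on $X$ in which each of $B_1,\dots,B_j$ is one side of a split. Thus $\WW_0$ contains all trees, and $\WW_m$ consists of the trees $(V[C],o)$.

Fix $\tau$ as in Claim~\ref{cl:trunk}. By continuity we can fix $\xi>0$, and then $N_\rho>0$, so small that $W^*$ is the unique minimizer on $\WW_m$ of $G_m=F_{\rm tr}+N_\rho F_\rho$.

We next check that the minimizers of $F_{e_j}$ on $\WW_{j-1}$ are exactly the members of $\WW_j$. All trees in $\WW_{j-1}$ have the same restriction $T_j$ to $B_j\cup\{o\}$, because the sets $B_i\subsetneq B_j$ give all its nontrivial splits. Only subsets $A$ of $B_j$ have $w_{e_j}(A)>0$. For these, $\ps_W(A)\ge\ps_{T_j}(A)$ on $\WW_{j-1}$, with equality on $\WW_j$. If $W\in\WW_{j-1}\setminus\WW_j$, the inequality is strict for $A=B_j$, and $w_{e_j}(B_j)>0$ because $\xi>0$. This proves the assertion.

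Suppose now that $W^*$ is the unique minimizer of $G_j$ on $\WW_j$. By the last paragraph, if $N_{e_j}$ is large enough then $W^*$ is the unique minimizer of
$G_{j-1}=N_{e_j}F_{e_j}+G_j$ on $\WW_{j-1}$. Choose $N_{e_m},\dots,N_{e_1}$ successively in this way. These choices do not alter any $F_e$, and $G_0=F$.
\end{proof}

Theorem~\ref{thm:any} follows from Claims~\ref{cl:star} and~\ref{cl:final1}.

\section{Proofs of Theorem~\ref{thm:generic} and Corollary~\ref{cor:far}}

There is now no outgroup and no trunk. We again work in the star limit, and use $C_i$ also for the set of taxa of that clade. Put $w(A)=\sum_eN_ew_e(A)$, summing over the same populations as in \eqref{eq:F}.

\begin{claim}[Long stems are recovered]\label{cl:stems}
There is $x_0>0$ such that, if all $x_i\ge x_0$, then each $C_i$ is one side of a split in every minimizer of $F$. For cherries with all population sizes equal to $1$, this holds with $x_0=4/3$.
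\end{claim}

\begin{proof}
In any one population, the expected time for which there are two or more lineages is less than $2$ coalescent units. So $w(C_i)\ge N_i(x_i-2)$, where $N_i$ is the population size of stem $i$. For the same reason, the total weight of all sets other than $C_1,\dots,C_k$ is at most a constant $K_1$ that does not depend on the stem lengths. If $W'$ splits off every clade and $W$ does not split off $C_i$, then
\[
F(W)-F(W')\ge N_i(x_i-2)-nK_1,
\]
which is positive for large $x_i$.

For the second statement, suppose that $C_i=\{y,z\}$ is not a cherry of $W$. Obtain $W'$ by deleting $z$ and reattaching it to the pendant edge of $y$. The score of $C_i$ drops by $1$, and singletons keep their score. The score of a set containing both or neither of $y,z$ does not rise, and that of any other set rises by at most $1$.

A lineage ancestral to exactly one of $y,z$ and to some further taxon lies in $\rho$, on the gene tree path between $y$ and $z$. The expected length of the part of this path in $\rho$ is $2h_i$. Also $w(C_i)\ge\int_0^{x_i}(1-e^{-t})\,dt=x_i-1+h_i$. Hence $F(W)-F(W')\ge x_i-1-h_i$, which is positive for $x_i\ge4/3$.
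\end{proof}

Fix a tree $W=U[R_1,\dots,R_k]$. Under $\P_p$ the states $s_1,\dots,s_k$ are independent. Write $[-],[0],[+]$ for the unit masses on the three states, and define the signed measures
\[
\pi=p[+]+q[-],\qquad \nu=2[0]-[+]-[-],\qquad \mu=[+]-[-].
\]

\begin{claim}[The response of a clade]\label{cl:resp}
The law of $s_i$ under $\P_p$ is a polynomial in $p$ and $h_i$ of the form
\[
\pi+\gamma_i\,pq\,h_i\,\nu+(\text{terms of degree at least $3$ in }h_i),
\]
where $\gamma_i>0$ depends only on $C_i$ and $R_i$.
\end{claim}

\begin{proof}
The lineages leaving the stem define a partition of $C_i$. While there are $j$ lineages, mergers occur at total rate $\binom j2$ in coalescent units, and these rates are distinct. So the probability of a partition $\Pi$ is a linear combination of the powers $h_i^{\binom j2}$ with $|\Pi|\le j\le|C_i|$. Modulo $h_i^3$, a partition with three or more blocks therefore has probability $0$, a partition $\Pi$ with two blocks has probability $c_\Pi h_i$, and the one-block partition has probability $1-\sum_\Pi c_\Pi h_i$.

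Each $c_\Pi$ is positive. Indeed, $\Pi$ is present one unit up the stem with positive probability, and then survives to height $x_i$ with probability $e^{1-x_i}$.

Given one block, $s_i$ has law $\pi$. Given a partition $\Pi$ with two blocks, let $\sigma_\Pi$ be the state when only the first block is marked. Marking only the second gives $-\sigma_\Pi$. If $\sigma_\Pi\ne0$, the law of $s_i$ is again $\pi$. If $\sigma_\Pi=0$, it is $p^2[+]+2pq[0]+q^2[-]=\pi+pq\nu$. So the formula holds with $\gamma_i=\sum_{\sigma_\Pi=0}c_\Pi$. This sum is positive, because the partition into the two maximal proper subtrees of $R_i$ has $\sigma_\Pi=0$.
\end{proof}

For $Q\subseteq[k]$, put
\[
J(U,Q)=\sum_{s\in\{-1,0,1\}^k}\ps_U(s)\prod_{i\in Q}\pi(s_i)\prod_{i\notin Q}\nu(s_i).
\]
Let $d_U(i,j)$ be the number of interior vertices on the path from $i$ to $j$ in $U$.

\begin{claim}[The score records path lengths]\label{cl:J}
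Let $U$ be an unrooted binary tree with $k$ leaves. Then, for $k\ge2$, $k\ge3$ and $k\ge4$ respectively,
\begin{align*}
J(U,\emptyset)&=2\cdot3^{k-2},\\
J(U,\{j\})&=-3^{k-3},\\
J(U,\{i,j\})&=\tfrac12\,3^{k-4}-\tfrac12(p-q)^2\,3^{k-2-d_U(i,j)}.
\end{align*}
\end{claim}

\begin{proof}
Extend $*$ and the cost $c(s,t)=\ind_{\{st=-1\}}$ bilinearly to signed measures. From $[0]*\nu=\nu$ and $[\pm]*\nu=[\pm]-[0]$ we obtain
\begin{equation}\label{eq:alg}
\nu*\nu=3\nu,\qquad \mu*\nu=\mu,\qquad \pi*\nu=-\tfrac12\nu+\tfrac12(p-q)\mu.
\end{equation}
Also
\[
c(\nu,\nu)=2,\qquad c(\pi,\nu)=-1,\qquad c(\pi,\mu)=q-p.
\]
Place $\pi$ on the leaves in $Q$ and $\nu$ on the others. By \eqref{eq:alg}, a rooted subtree with $m$ leaves, none in $Q$, has the measure $3^{m-1}\nu$ at its root, whatever its shape.

Root $U$ on the pendant edge of a leaf $j$, and let $\omega$ be the measure at the other end of this edge. Let $U-j$ be the tree with $j$ deleted. The score on $U$ is the score on $U-j$ plus the cost at the root. As $\nu$ has total mass $0$ and $\pi$ has total mass $1$,
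\[
J(U,Q)=\begin{cases}c(\nu,\omega),&j\notin Q,\\ J(U-j,Q\setminus\{j\})+c(\pi,\omega),&j\in Q.\end{cases}
\]
If $Q\subseteq\{j\}$ then $\omega=3^{k-2}\nu$. This gives $J(U,\emptyset)=2\cdot3^{k-2}$, and then $J(U,\{j\})=2\cdot3^{k-3}-3^{k-2}=-3^{k-3}$.

If $Q=\{i,j\}$, then $d=d_U(i,j)$ subtrees hang from the path between $i$ and $j$, with $k-2$ leaves in all. So $\omega$ is obtained from $\pi$ by applying the map $\eta\mapsto\eta*\nu$ a total of $d$ times and multiplying by $3^{k-2-d}$. By \eqref{eq:alg},
\[
\omega=-\tfrac12\,3^{k-3}\nu+\tfrac12(p-q)\,3^{k-2-d}\mu.
\]
Hence $J(U,\{i,j\})=-3^{k-4}+\frac12\,3^{k-3}-\frac12(p-q)^2\,3^{k-2-d}$, as required.
\end{proof}

\begin{claim}[Final argument]\label{cl:final2}
If $W$ and $W'$ have different backbones, then $F(W)\ne F(W')$ for almost every $(x_1,\dots,x_k)\in(0,\infty)^k$.
\end{claim}

\begin{proof}
By \eqref{eq:decomp}, \eqref{eq:F} and \eqref{eq:root},
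\[
F(W)=\sum_{i=1}^kf_{W,i}(x_i)+\Phi_W(h_1,\dots,h_k),\qquad
\Phi_W=\int_0^1\E_p[\ps_U(s)]\,\frac{2\,dp}{p}.
\]
Here $f_{W,i}$ collects the contributions of the interior edges and stem of $C_i$, and that of the term $\ps_{R_i}$ to $F_\rho$. By the form of the partition probabilities in Claim~\ref{cl:resp}, $f_{W,i}$ is a polynomial in $x_i$ and $h_i$, and $\Phi_W$ is a polynomial in $h_1,\dots,h_k$. So $F(W)-F(W')$ is real analytic, and its zero set is null unless it vanishes identically.

Suppose that it vanishes identically. Then $\Phi_W-\Phi_{W'}$ is a sum of functions of one variable, so every monomial involving two or more variables has the same coefficient in $\Phi_W$ and $\Phi_{W'}$. We show that these coefficients determine $U$.

By Claim~\ref{cl:resp} and independence, the coefficient of $\prod_{l\notin Q}h_l$ in $\Phi_W$ is
\[
\phi_Q=\Big(\prod_{l\notin Q}\gamma_l\Big)\int_0^1(pq)^{k-|Q|}J(U,Q)\,\frac{2\,dp}{p}.
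\]
For $|Q|\le2$ this monomial involves at least two variables, since $k\ge4$. By Claim~\ref{cl:J}, the integrals for $Q=\emptyset$ and $Q=\{j\}$ are nonzero and depend only on $k$. So the ratio $\phi_\emptyset/\phi_{\{j\}}$ determines $\gamma_j$. For $Q=\{i,j\}$ the integral has the form $I_k-I_k'\,3^{-d_U(i,j)}$, where $I_k$ and $I_k'>0$ depend only on $k$. Thus the coefficients determine every $d_U(i,j)$. An unrooted binary tree is determined by the path lengths between its leaves \cite[Chapter 7]{SS}. So $W$ and $W'$ have the same backbone, a contradiction.
\end{proof}

By Claims~\ref{cl:stems} and~\ref{cl:final2}, for almost every vector of stem lengths in $[x_0,\infty)^k$, all minimizers of $F$ in the star limit have one and the same backbone $U$. Theorem~\ref{thm:generic} now follows from Claim~\ref{cl:star}.

\begin{proof}[Proof of Corollary~\ref{cor:far}]
Apply Theorem~\ref{thm:generic} to $k=n/2$ cherries with all population sizes equal to $1$. There is only one tree $W$ with the resulting backbone $U$, and it is the limit for every $S$. It remains to choose $S$ far from $U$, which we do by random relabelling, as in \cite{BD}.

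Let $S$ be a caterpillar, rooted anywhere, with its leaves in uniformly random order. Let $Z$ be the fraction of quartets of $[k]$ on which $S$ and $U$ disagree. Then $\E Z=2/3$. A given nontrivial split belongs to $S$ only if one of its sides is an initial segment of the order, which has probability at most $2/\binom k2$. So $S$ and $U$ share a nontrivial split with probability at most $2(k-3)/\binom k2<4/k\le1$. Since $0\le Z\le1$, some $S$ shares no nontrivial split with $U$ and has $Z\ge2/3-4/k$.

For this $S$, the species tree $S[C]$ satisfies (b). A random set of four taxa meets four different cherries with probability at least $1-6/(n-1)$. The fraction of quartets on which $S[C]$ and $W$ disagree is therefore at least
\[
\left(\frac23-\frac8n\right)\left(1-\frac6{n-1}\right)\ge\frac23-\frac8n-\frac4{n-1}\ge\frac23-\frac{13}n.\qedhere
\]
\end{proof}

\section{Concluding comments}

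The data in our examples do determine the true backbone. Under the Jukes--Cantor model, for instance, a distance method applied to the same concatenated alignment is consistent \cite{DNR}. The failure comes from the likelihood and parsimony criteria, which respond to properties of the individual clades.

Like the theorem of Roch and Steel, ours are worst-case results. We give no explicit values for $\beta$, $\theta_0$ or $\ell_0$, and the effects can be small: for stems of length at least $4/3$, the difference in Proposition~\ref{prop:four} is less than $0.003$. The population sizes in Theorem~\ref{thm:any} may also differ by very large factors. We do not know whether Theorem~\ref{thm:any} holds with equal population sizes, or whether Theorem~\ref{thm:generic} has an analogue at mutation rates that are not small.

\end{document}
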